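# Long and Short Spaces Under I.I.D. Noise Without Moment Conditions

Claude

*Autonomous unpublished manuscript*

***Abstract*—A $p\times q$ data matrix is the sum of a deterministic signal of rank $r<q$ and i.i.d. noise. For zero mean noise with a finite fourth moment, De Moor showed that, as $p\to\infty$, the singular value decomposition (SVD) recovers the short (row) space and misses the long (column) space by explicit canonical angles. We remove the moment conditions. For every i.i.d. noise law, which need not be known, a minimum distance estimate recovers the rank and the short space of the centered signal with a finite sample error bound, once a clipped signal power exceeds a threshold of order $p^{-1/2}$. For fixed $q$, large $p$, and clipped power levels up to $1/(8r)$, the threshold and the bound are minimax optimal up to constants. For the long space, we find the smallest asymptotic canonical angles that any estimate can guarantee, and we attain them without knowing the noise law. This second result assumes that $q$ is fixed, that the empirical law of the signal converges together with its second moments, that either the signal or the noise is known to have zero mean, and that the characteristic function of the noise vanishes on no interval.**

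## I. Introduction

Subspace methods start from a matrix of measurements

$$M=E+N\in\mathbb R^{p\times q},\qquad p\gg q, \tag{1}$$

in which the exact matrix $E$ is rank deficient and $N$ is noise. De Moor [1] calls the row space of $E$ its *short space* and the column space its *long space*. His main result is an asymmetry between the two. Suppose that the entries of $N$ are i.i.d. with zero mean, variance $\sigma_N^2$, and a finite fourth moment, and that $E^tE/p$ has a limit with nonzero eigenvalues $\lambda_1\ge\dots\ge\lambda_r$, where $r$ is the rank of $E$. Then the SVD of $M$ estimates the short space consistently, whereas the canonical angles of its long space satisfy

$$\cos^2\theta_i\to\frac{\lambda_i}{\lambda_i+\sigma_N^2},\qquad i=1,\dots,r. \tag{2}$$

Both halves have been refined. The consistency theory of total least squares [2]–[4] allows the smallest nonzero singular value $\sigma_r$ of $E$ to grow as slowly as $\sigma_r^2/\sqrt p\to\infty$ under fourth moments, and it reaches down to second moments for stronger signals. Cai and Zhang [5] obtained the minimax rates for both spaces under sub-Gaussian noise. The analogues of (2) for growing $q$ are in [6], [7]. All of this work requires a finite variance, and the SVD can indeed fail without it. For Cauchy noise and $\|E\|=O(\sqrt p)$, the matrix $M^tM/p^2$ converges in law to a random diagonal matrix that does not depend on $E$.

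There are methods that do not rely on the noise covariance, but they restrict the shape of the signal or of the noise. They assume a nonnormal random signal [8], spherically symmetric noise [9], an asymmetric signal in symmetric noise [10], or a signal with dependent components and tails lighter than Gaussian [11]. Several of them allow different noise laws in different channels, which we do not. We keep the assumption of [1] that the noise is i.i.d., and we show that the short space needs no other assumption on the noise. To our knowledge this is new even as a consistency statement.

The results are arranged as follows. Section II defines the estimate and states its finite sample error bound (Theorem 1). The bound concerns the centered signal and holds above a threshold on its clipped power. For fixed $q$ and signals of bounded kurtosis, it gives the sub-Gaussian rate of [5] for *every* noise law. Section III contains the proof. Section IV shows that, for fixed $q$, neither the threshold nor the rate can be improved by more than a constant (Theorem 2). Section V replaces (2) by the optimal angles over all estimates and constructs an estimate that attains them (Theorem 3). That section needs a convergent signal law, a known centering, and a mild condition on the zeros of the noise characteristic function. Section VI gives three applications.

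Fitting a model by minimum distance is an idea of Wolfowitz [12]. What is new here is the stability of the fitted subspace, which rests on a simple symmetry: transposing a square block of i.i.d. noise does not change its law. Section V follows the compound decision approach of Robbins [13]. Bayes and empirical Bayes estimates of singular vectors were studied for Gaussian noise and growing $q$ in [14], [15]. Unknown noise was treated in [16] for replicated measurements, where the short space is known in advance. Our results are statistical, and we do not claim an efficient algorithm.

## II. The Short Space Under Arbitrary Noise

### A. Noise Scale and Clipped Signal Power

Let $x_k$ and $m_k$ be the rows of $E$ and $M$, written as column vectors. The matrix $E$ is deterministic. We write $R(\cdot)$ for the range, $e_j$ for the coordinate vectors, $\mathbf 1$ for a vector of ones, and $\phi_\mu$ for the characteristic function of a law $\mu$. For subspaces of equal dimension, $\sin\theta(V,V')=\|P_V-P_{V'}\|$ is the sine of the largest canonical angle, where $P_V$ is the orthogonal projector on $V$.

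*Assumption 1:* The entries of $N$ are independent with a common law $\nu$.

The size of the noise is measured without moments. We write $\nu\in\mathcal N(h)$ if

$$|\phi_\nu(s)|\ge 1/2\qquad\text{for } |s|\le 1/h .$$

By continuity, *every* law belongs to $\mathcal N(h)$ for some $h>0$. A law with variance $\sigma_N^2$ belongs to $\mathcal N(\sigma_N)$, and the standard Cauchy law belongs to $\mathcal N(1/\log 2)$.

For a law $\pi$ on $\mathbb R^q$, let $V(\pi)$ be the linear span of the differences of its support points. Let $\pi_E$ be the empirical law of the rows of $E$, and put $V(E)=V(\pi_E)$. This is the short space of the centered matrix

$$E_c=E-\mathbf 1\bar x^t,\qquad \bar x=\frac1p\sum_k x_k .$$

Some centering is unavoidable, because under Assumption 1 a constant can be moved from $N$ to $E$. The uncentered short space is $V(E)+\operatorname{span}(\bar x)$. If the noise has zero mean, the column means of $M$ estimate $\bar x$ consistently.

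*Definition 1:* Let $V(\pi)\neq\{0\}$, and let $x,\tilde x$ be independent with law $\pi$. The clipped power of $\pi$ at amplitude $A>0$ is

$$\omega_A(\pi)=\min_{u\in V(\pi),\ \|u\|=1}\ \mathbb E\min\Big\{1,\frac{(u^t(x-\tilde x))^2}{A^2}\Big\}.$$

We put $\omega_A(E)=\omega_A(\pi_E)$.

The clipped power is positive, by compactness. Without the clipping at $1$, $\omega_A(E)$ would equal $2\sigma_r^2/(pA^2)$, where from now on $\sigma_r$ is the smallest nonzero singular value of $E_c$.

### B. A Distance That Needs No Moments

For laws on $\mathbb R^q$ define

$$d(\mu,\mu')=\sup_{w\in\mathbb R^q}\int_0^1|\phi_\mu(sw)-\phi_{\mu'}(sw)|\,ds .$$

This distance is invariant under rescaling of the data. Averaging along rays is what makes the next lemma hold for all laws. Its proof is a standard $U$-process argument [17].

*Lemma 1:* There is an absolute constant $C_0$ with the following property. Let $m_1,\dots,m_p$ be independent random vectors in $\mathbb R^q$, let $\hat\mu$ be their empirical law, and let $\mu$ be the average of their laws. For $0<\delta<1$, with probability at least $1-\delta$,

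$$d(\hat\mu,\mu)\le\epsilon:=\frac{C_0\sqrt q+\sqrt{2\log(1/\delta)}}{\sqrt p}. \tag{3}$$

*Proof:* The supremum may be restricted to rational $w$. Changing one vector changes $d(\hat\mu,\mu)$ by at most $2/p$. By McDiarmid's inequality it suffices to prove $\mathbb E\,d(\hat\mu,\mu)\le C_0\sqrt{q/p}$. Symmetrization with independent signs $\xi_k$ gives

$$\mathbb E\,d(\hat\mu,\mu)\le\frac2p\,\mathbb E\sup_w S_w,\qquad S_w=\int_0^1\Big|\sum_k\xi_ke^{isw^tm_k}\Big|\,ds .$$

The standard normal density exceeds $1/5$ on $[0,1]$. Hence, by the Cauchy–Schwarz inequality,

$$S_w^2\le5\sum_{k,l}\xi_k\xi_l\exp\big(-(w^t(m_k-m_l))^2/2\big).$$

Let $B_w$ have zero diagonal and off-diagonal entries $1\{|w^t(m_k-m_l)|\le1\}$. The function $e^{-y^2/2}$ is an average of indicators of symmetric intervals, so

$$\sup_wS_w^2\le5p+5\sup_w\xi^tB_w\xi .$$

Condition on the $m_k$, and let $c,C$ denote absolute constants. A slab is an intersection of two half spaces, so slabs have VC dimension at most $Cq$. For $0<y\le1$, the matrices $B_w$ are therefore covered by $(C/y)^{Cq}$ Frobenius balls of radius $yp$ [18, Theorem 2.6.4]. For $B$ with zero diagonal, the Hanson–Wright inequality [19] gives $\mathbb P(|\xi^tB\xi|>y\|B\|_F)\le2e^{-cy}$ for all $y>0$. Chaining with exponential increments [18, Theorem 2.2.4] now yields

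$$\mathbb E_\xi\sup_w\xi^tB_w\xi\le Cp+Cp\int_0^1q\log(C/y)\,dy\le C'pq .$$

Jensen's inequality completes the proof. ∎

### C. The Estimate and Its Error

A *model* is a pair $(\pi,\nu)$ consisting of a law on $\mathbb R^q$ and a law on $\mathbb R$. We write $\pi\star\nu=\pi*\nu^{\otimes q}$ for the law of a noisy row. The average law of the rows of $M$ is $\pi_E\star\nu$.

Among all models $(\pi',\nu')$ with

$$d(\hat\mu,\pi'\star\nu')\le\epsilon, \tag{4}$$

choose one for which $\dim V(\pi')$ is smallest, and put $\hat V=V(\pi')$. Such models exist, since we may take $\pi'=\hat\mu$ and no noise. The estimate uses only $M$ and $\delta$.

All sets of models used in this paper are sections of Borel sets in Polish spaces. By the Jankov–von Neumann theorem [20], choices from them can be made universally measurable, and we always assume that they are.

*Theorem 1:* Let Assumption 1 hold with $\nu\in\mathcal N(h)$. Let $E$ be any matrix with $1\le r=\dim V(E)<q$, and put

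$$\kappa=2^{13}\,q\,(r+1)^2\,4^r .$$

With probability at least $1-\delta$, the following holds for every $A\ge h$ such that $\omega_A(E)>\kappa\epsilon$:

$$\dim\hat V=r\qquad\text{and}\qquad \sin\theta(\hat V,V(E))\le\kappa\,\frac hA\,\frac{\epsilon}{\omega_A(E)} . \tag{5}$$

Thus, for fixed $q$ and $\nu$, the error is of order $p^{-1/2}$ whenever $\omega_h(E)$ stays away from zero. The noise need not have a mean, a density, or any symmetry, and there is no upper bound on the signal. For signals that are not concentrated on a few rows, (5) can be expressed through singular values.

*Corollary 1:* In the setting of Theorem 1, suppose that for all $u\in\mathbb R^q$,

$$\frac1p\sum_k(u^t(x_k-\bar x))^4\le\beta\Big[\frac1p\sum_k(u^t(x_k-\bar x))^2\Big]^2 ,$$

and that $8\beta\kappa\epsilon<\min\{1,\sigma_r^2/(ph^2)\}$. Then, with probability at least $1-\delta$, we have $\dim\hat V=r$ and

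$$\sin\theta(\hat V,V(E))\le8\beta\kappa\big(C_0\sqrt q+\sqrt{2\log(1/\delta)}\big)\max\Big\{\frac{h^2\sqrt p}{\sigma_r^2},\frac h{\sigma_r}\Big\}. \tag{6}$$

*Proof:* Take a unit vector $u\in V(E)$, and let $v\ge\sigma_r^2/p$ be the variance of $u^tx$ under $\pi_E$. Then $D=u^t(x-\tilde x)$ satisfies $\mathbb ED^2=2v$ and $\mathbb ED^4\le(2\beta+6)v^2\le8\beta v^2$. The Paley–Zygmund inequality gives $\mathbb P(D^2\ge v)\ge1/(8\beta)$. For $A=\max\{h,\sigma_r/\sqrt p\}$ it follows that $\omega_A(E)\ge\sigma_r^2/(8\beta pA^2)$. Now apply (5). ∎

The dependence of (6) on $p$, $\sigma_r$, and the noise scale is that of the sub-Gaussian minimax rate in [5, Theorems 3 and 4].

## III. Algebraic and Geometric Arguments

### A. Transposition Cancels the Noise

Let $\Phi=|\phi_{\pi\star\nu}|$, and let $a,b\in\mathbb R^q$ be small. The two products

$$\prod_k\Phi(b_ka)\qquad\text{and}\qquad\prod_j\Phi(a_jb)$$

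contain the same noise factor, namely $\prod_{j,k}|\phi_\nu(a_jb_k)|$. This expresses the fact that $b^tN_0a$ and $a^tN_0b$ have the same law for a $q\times q$ block $N_0$ of noise. The ratio of the two products depends on the signal alone. If $b\perp V(\pi)$, it equals $\prod_k|\phi_\pi(b_ka)|$, which measures the signal in the direction $a$.

We turn this observation into the following deterministic statement.

*Proposition 1:* Let $(\pi,\nu)$ and $(\pi',\nu')$ be models with $1\le r=\dim V(\pi)<q$ and $\dim V(\pi')\le r$. Let $\nu\in\mathcal N(h)$, $A\ge h$, and $\epsilon\ge0$. If

$$d(\pi\star\nu,\pi'\star\nu')\le2\epsilon\qquad\text{and}\qquad\omega_A(\pi)>\kappa\epsilon,$$

then $\dim V(\pi')=r$ and $\sin\theta(V(\pi'),V(\pi))\le\kappa h\epsilon/(A\,\omega_A(\pi))$.

Theorem 1 follows at once. On the event (3), the true model $(\pi_E,\nu)$ satisfies (4). The selected model therefore has dimension at most $r$, and its row law is within $2\epsilon$ of $\pi_E\star\nu$. The rest of this section proves Proposition 1.

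### B. Sparse Null Vectors

We use the maximal volume principle [21].

*Lemma 2:* Let $W\subset\mathbb R^q$ be a subspace of dimension $k<q$. There are a set $I$ of $k$ indices and vectors $a^{(j)}\in W^\perp\cap[-1,1]^q$, $j\notin I$, such that $a^{(j)}$ is supported on $I\cup\{j\}$ and has $j$th entry $1$. For every $c\in\mathbb R^q$, the vector

$$z=c-\sum_{j\notin I}c_ja^{(j)}$$

is supported on $I$ and satisfies $\|z\|_\infty\le\|c\|_1$. If $c\in W^\perp$, then $z=0$.

*Proof:* For $k=0$ take the coordinate vectors. Otherwise let the columns of $B$ be a basis of $W$, and choose the rows $I$ that maximize $|\det B_I|$. After replacing $B$ by $BB_I^{-1}$, the block $B_I$ is the identity, and Cramer's rule puts all entries of $B$ in $[-1,1]$. Index the columns by $I$ and take $a^{(j)}=e_j-\sum_{i\in I}B_{ji}e_i$. Then $B^ta^{(j)}=0$ and $z_I=B^tc$, which gives all the claims. ∎

We call the $a^{(j)}$ the *basic vectors* of $W^\perp$.

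Rescale so that $h=1$, and thus $A\ge1$. Put $V=V(\pi)$, $K=V^\perp$, $K'=V(\pi')^\perp$, and $\omega=\omega_A(\pi)$. Let $Q$ be the set of vectors in $[-1,1]^q$ with at most $2r+1$ nonzero entries. Define $f=|\phi_\pi|$, $f'=|\phi_{\pi'}|$, and, on $Q$,

$$H(w)=\prod_j\frac{|\phi_{\nu'}(w_j)|}{|\phi_\nu(w_j)|},\qquad \zeta=|f-f'H| .$$

The function $f$ is invariant under translations by $K$ and equals $1$ on $K$. The same holds for $f'$ and $K'$. The transposition identity takes the form

$$\prod_kH(b_ka)=\prod_jH(a_jb),\qquad a,b\in Q. \tag{7}$$

Write $\langle G\rangle(w)=\int_0^1G(sw)\,ds$. On $Q$ the denominator of $H$ is at least $2^{-(2r+1)}$, so $\zeta\le2^{2r+1}|\phi_{\pi\star\nu}-\phi_{\pi'\star\nu'}|$. Hence

$$\zeta(0)=0,\qquad\langle\zeta\rangle(w)\le\eta:=4^{r+1}\epsilon\quad\text{for }w\in Q. \tag{8}$$

### C. Eliminating the Two Noise Laws

We first show that $H$ is close to $1$ on $K'$. Fix a basic vector $b$ of $K$, with $b_{k_0}=1$. For $w\in K'\cap Q$ put

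$$Z(w)=\sum_k\zeta(b_kw)+\sum_j\zeta(w_jb).$$

Since $f'(b_kw)=1$, we have $H(b_kw)\le1+\zeta(b_kw)$. Since $f(w_jb)=1$, we have $H(w_jb)\ge1-\zeta(w_jb)$. The first inequality with $k=k_0$ gives $H(w)\le1+Z(w)$. Both together, inserted in (7), give

$$H(w)\ge\frac{\prod_j(1-\zeta(w_jb))_+}{\prod_{k\ne k_0}(1+\zeta(b_kw))}\ge1-Z(w).$$

If $w\in K'\cap Q$ has at most $r+1$ nonzero entries, we conclude with (8) that

$$|H(w)-1|\le Z(w),\qquad\langle Z\rangle(w)\le2(r+1)\eta . \tag{9}$$

Now fix a basic vector $a$ of $K'$. It has at most $r+1$ nonzero entries. Define

$$F(c)=\prod_kf(a_kc),\qquad F'(c)=\prod_kf'(a_kc).$$

For $c\in Q$, put $X(c)=\sum_k\zeta(a_kc)$ and $Y(c)=\sum_jZ(c_ja)$. A second use of (7) gives

$$\prod_k(f'H)(a_kc)=F'(c)\prod_jH(c_ja).$$

Expanding the products, and using $0\le f,f'\le1$, we see that the left side differs from $F(c)$ by at most $e^{X(c)}-1$. By (9), the right side differs from $F'(c)$ by at most $e^{Y(c)}-1$. Since $|F-F'|\le1$, and $e^y-1\le2y$ on $[0,1]$, it follows that $|F-F'|\le2(X+Y)$ on $Q$. By (8) and (9),

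$$\langle X\rangle(c)\le(r+1)\eta,\qquad\langle Y\rangle(c)\le2(2r+1)(r+1)\eta .$$

Therefore

$$\langle|F-F'|\rangle(c)\le\eta_1:=8(r+1)^2\eta=\frac{\kappa\epsilon}{256\,q},\qquad c\in Q. \tag{10}$$

Neither noise law appears in (10).

### D. A Zigzag Between the Two Null Spaces

The function $F$ is constant along $K$, the function $F'$ is constant along $K'$, and the two are close. If $K'$ is tilted against $K$, alternating steps along the two spaces lead far into the signal space while $F$ hardly changes. This will bound the tilt.

Suppose that $\rho=\|P_Va\|>0$, and set

$$u=\frac{P_Va}{\rho},\qquad\lambda=\frac1{2\sqrt q\,A\rho},\qquad n=\lceil2\lambda\rceil .$$

Lemma 2, applied with $W=V$ and $c=P_Va$, gives a vector $z$ with at most $r$ nonzero entries such that $z-a\in K$ and $\|z\|_\infty\le\sqrt q\rho$. Put

$$c_i=\frac{i\lambda}{n}z,\qquad c_i'=c_i+\frac\lambda na,\qquad 0\le i\le n .$$

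These points lie in $Q$, because $\|c_i\|_\infty\le1/2$ and $\lambda/n\le1/2$. Moreover, $c_i'-c_i\in K'$ and $c_i'-c_{i+1}\in K$. For $0\le s\le1$ and $i<n$, this gives

$$|F(sc_{i+1})-F(sc_i)|\le|F-F'|(sc_i')+|F-F'|(sc_i).$$

Sum over $i$, integrate over $s$, and use $F(0)=1$ and (10):

$$\langle1-F\rangle(\lambda z)\le2n\eta_1\le(4\lambda+2)\eta_1 . \tag{11}$$

To bound the left side from below, note that $F\le f$, because one entry of $a$ equals $1$. Also, $\lambda z$ differs from $u/(2\sqrt qA)$ by an element of $K$. Finally,

$$1-f(w)\ge\tfrac12(1-f(w)^2)=\tfrac12\mathbb E[1-\cos w^t(x-\tilde x)]$$

and

$$\int_0^1(1-\cos sy)\,ds=1-\frac{\sin y}y\ge\frac18\min\{1,y^2\}.$$

It follows that

$$\langle1-F\rangle(\lambda z)\ge\frac1{16}\,\mathbb E\min\Big\{1,\frac{(u^t(x-\tilde x))^2}{4qA^2}\Big\}\ge\frac{\omega}{64q}.$$

The hypothesis $\omega>\kappa\epsilon$ says that $2\eta_1<\omega/(128q)$. Thus (11) yields $\omega/(128q)\le4\lambda\eta_1$, that is,

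$$\|P_Va\|\le\frac{256\sqrt q\,\eta_1}{A\omega}.$$

This bound is trivial if $\rho=0$, so it holds for every basic vector of $K'$. By Lemma 2, a unit vector of $K'$ is a combination of basic vectors whose coefficients have absolute sum at most $\sqrt q$. Hence

$$\|P_VP_{K'}\|\le\frac{256\,q\,\eta_1}{A\omega}=\frac{\kappa\epsilon}{A\omega}<1 .$$

In particular $V\cap K'=\{0\}$, which forces $\dim V(\pi')\ge r$. The dimensions are then equal, and $\|P_VP_{K'}\|$ is the sine of the largest canonical angle. This proves Proposition 1 and Theorem 1. ∎

## IV. Statistical Limits for the Short Space

### A. The Threshold and the Rate

Theorem 1 has a threshold at $\omega_A\approx p^{-1/2}$ and, above it, the rate $h/(A\omega_A\sqrt p)$. Both are necessary, even when the noise law is known.

*Theorem 2:* Let $1\le r<q$, $A\ge h>0$, $0<\omega\le1/(8r)$, and $0<\delta\le1/64$. Suppose that

$$\epsilon_0:=\sqrt{\log(1/\delta)/p}\le1/(120q).$$

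There is a law $\nu\in\mathcal N(h)$ with the following property. For every estimate $\tilde V$ with values in the $r$-dimensional subspaces, there is a matrix $E$ with $\dim V(E)=r$ and $\omega_A(E)\ge\omega$ such that, with probability at least $\delta$,

$$\sin\theta(\tilde V,V(E))\ge\begin{cases}1/3,&\omega\le\epsilon_0/60,\\[4pt] \dfrac1{300}\,\dfrac hA\,\dfrac{\epsilon_0}{\omega},&\omega>\epsilon_0/60.\end{cases}$$

*Proof:* We use Le Cam's method with two random signals.

*The noise.* Let $\nu$ be the law of $h\xi/2+AJ$, where $\xi$ is standard normal and $J$ is an independent integer with $\mathbb P(J=k)=\frac79\,8^{-|k|}$. The characteristic function of $J$ is at least $(7/9)^2$, and $(7/9)^2e^{-1/8}>1/2$. Thus $\nu\in\mathcal N(h)$. The density $\varrho$ of $\nu$ satisfies $1/8\le\varrho(y-A)/\varrho(y)\le8$. Let $\chi(\tau)$ be the chi-square divergence of $\varrho(\cdot-\tau A)$ from $\varrho$. The ratio bound, and data processing from the Gaussian component, give

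$$\chi(1)\le7,\qquad\chi(\tau)\le e^{4\tau^2A^2/h^2}-1\le\frac{8\tau^2A^2}{h^2}\quad\text{if }0\le\tau A\le \frac h2. \tag{12}$$

*The signals.* If $\omega\le\epsilon_0/60$, put $\alpha=\epsilon_0/15$ and $\tau=1$. Otherwise put $\alpha=4\omega$ and $\tau=h\epsilon_0/(120A\omega)$, so that $\tau A\le h/2$. In both cases,

$$\alpha\ge4\omega,\qquad\alpha\ge\epsilon_0/15,\qquad r\alpha\le1/2 .$$

Draw the rows of $E$ independently. Each equals $Av_i$ with probability $\alpha$, for $i=1,\dots,r$, and is zero otherwise. Under the first hypothesis $v_i=e_i$. Under the second, $v_r$ is replaced by $e_r+\tau e_{r+1}$. The sine of the largest angle between the two spans is $D=\tau/\sqrt{1+\tau^2}$.

Call $E$ good if at least $p/4$ rows are zero and each $Av_i$ occurs at least $p\alpha/2$ times. We have $p\alpha/8\ge q\log(1/\delta)$. By Chernoff's bound, $E$ fails to be good with probability at most

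$$(r+1)e^{-p\alpha/8}\le q\delta^q\le\delta .$$

The $v_i$ are orthogonal and have norm at least $1$. A good matrix therefore has $V(E)=\operatorname{span}(v_1,\dots,v_r)$ and

$$\omega_A(E)\ge2\cdot\frac14\cdot\frac\alpha2\,\min_u\sum_i\min\{1,(u^tv_i)^2\}\ge\frac\alpha4\ge\omega .$$

*The test.* Let $P_0$ and $P_1$ be the two densities of a noisy row, and put $G(y)=\prod_j\varrho(y_j)$. Then

$$P_1(y)-P_0(y)=\alpha\,[G(y-Ae_r-\tau Ae_{r+1})-G(y-Ae_r)]$$

and $P_0(y)\ge G(y)/2\ge G(y-Ae_r)/16$. The Kullback–Leibler divergence $\mathrm{KL}$ between the two laws of $M$ is thus at most $16p\alpha^2\chi(\tau)$. By (12), this is at most $\frac12\log(1/\delta)$ in both cases.

By the Bretagnolle–Huber inequality [22], the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}\ge\frac12\sqrt\delta\ge4\delta$. So under one of the hypotheses, $\tilde V$ is at distance at least $D/2$ from the true span with probability at least $2\delta$. Discarding the matrices that are not good costs at most $\delta$. Hence some good $E$ has this error with probability at least $\delta$. Finally, $D/2>1/3$ if $\tau=1$, and $D/2\ge0.4\tau$ if $\tau\le1/2$. ∎

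We make two observations.

*The condition for consistency is exact.* Fix $q$ and $r$, and take any sequences $A_p\ge h_p>0$ and $\omega_p>0$. Consider the class of all $\nu\in\mathcal N(h_p)$ and all $E$ with $\dim V(E)=r$ and $\omega_{A_p}(E)\ge\omega_p$. The short space can be estimated consistently, uniformly over this class, if and only if

$$\sqrt p\,\omega_p\to\infty .$$

Sufficiency follows from Theorem 1 with $\delta\to0$ slowly. Necessity follows from Theorem 2 with a small fixed $\delta$, along a subsequence on which $\sqrt p\,\omega_p$ is bounded.

*Singular values cannot replace the clipped power.* We always have $\sigma_r^2\ge pA^2\omega_A(E)/2$, and $A/h$ may be arbitrarily large in the first case of Theorem 2. So no lower bound on $\sigma_r/h$ alone guarantees a small error throughout $\mathcal N(h)$.

### B. The Dependence on the Rank

We do not claim that $\kappa$ is optimal, but it cannot be replaced by a polynomial in $q$ and $r$. To see this, take $r=q-1$ and $p=2^{q-2}$. Let each noise entry be zero or standard normal, with equal probabilities. This law lies in $\mathcal N(h)$ for every $h>0$, so Theorem 1 asserts exact recovery whenever $\omega_1(E)>\kappa\epsilon$.

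Draw the rows from the standard normal law on a hyperplane $a^\perp$, where $a$ has no zero entry. By the VC inequality for half spaces, the following has probability tending to one as $q\to\infty$: for every unit $u\in a^\perp$, at least a fifth of the rows have $u^tx_k\ge1/2$ and at least a fifth have $u^tx_k\le-1/2$. In that case $\omega_1(E)\ge2/25$.

Given a nonempty set of noisy entries, a row of $M$ is Gaussian with a nonsingular covariance that is continuous in $a$. A row without noise occurs somewhere in $M$ with probability at most $p2^{-q}=1/4$. Two sufficiently close hyperplanes thus give laws of $M$ at total variation distance at most $1/3$, and they cannot both be recovered exactly with probability above $2/3$. Taking $\delta=1/10$, we find that any admissible constant satisfies $\kappa\ge c\,2^{q/2}/\sqrt q$ for large $q$, with $c>0$ absolute.

## V. Minimum Variance Estimation and the Long Space

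### A. The Optimal Canonical Angles

From now on $q$ and $\nu$ are fixed, and $E$ and $N$ consist of the first $p$ rows of infinite arrays. We return to the uncentered spaces of [1].

*Assumption 2:* All $x_k$ lie in a subspace $W$ of dimension $r$, with $1\le r<q$. The laws $\pi_E$ converge weakly to a law $\pi$ with finite second moments, $E^tE/p\to\Sigma=\int xx^t\,d\pi$, and $R(\Sigma)=W$.

This is somewhat stronger than the quasi-stationarity used in [1]. The required convergence holds for periodic signals, for finite sums of sinusoids, and for almost every path of a stationary ergodic process with finite variance.

*Assumption 3:* The function $\phi_\nu$ vanishes on no interval.

This covers Gaussian, stable, Student, and all compactly supported laws.

*Assumption 4:* Either $\nu$ or $\pi$ has zero mean, and we know which.

Let $\hat x$ be the mean row of $M$ in the first case and $\hat x=0$ in the second. In both cases $\hat x-\bar x\to0$ almost surely. The second case requires no moment of the noise.

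Take independent $x\sim\pi$ and $n\sim\nu^{\otimes q}$, and define

$$m=x+n,\qquad g(m)=\mathbb E[x\mid m],\qquad\Gamma=\mathbb E[g(m)g(m)^t].$$

Let $\gamma_1\ge\dots\ge\gamma_r$ be the eigenvalues of $\Sigma^{-1/2}\Gamma\Sigma^{-1/2}$ on $W$.

For a $p\times r$ matrix $U$ with orthonormal columns, let $\theta_1\le\dots\le\theta_r$ be the canonical angles between $R(U)$ and $R(E)$. Their squared cosines are the generalized eigenvalues of the pair

$$(E^tUU^tE,\ E^tE)\quad\text{on }W. \tag{13}$$

*Theorem 3:* Let Assumptions 1–4 hold.

1) There is an estimate $\hat E$, computed from $M$ and $\hat x$ alone, such that almost surely

$$(E-\hat E)^t(E-\hat E)/p\preceq\Sigma-\Gamma+o(1)I_q . \tag{14}$$

Almost surely, the span of its $r$ dominant right singular vectors converges to $W$, and the span of its $r$ dominant left singular vectors satisfies

$$\liminf_{p\to\infty}\cos^2\theta_i\ge\gamma_i>0,\qquad i=1,\dots,r .$$

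2) Take any sequence of $r$-dimensional estimates of the long space, which may use $\pi$ and $\nu$. For $\pi^{\otimes\infty}$-almost every signal $(x_k)$, Assumption 2 holds and, almost surely,

$$\limsup_{p\to\infty}\cos^2\theta_i\le\gamma_i,\qquad i=1,\dots,r .$$

The proof occupies Sections V-B to V-D.

### B. Identifying the Signal and Noise Laws

A *shift* of a model adds $c\mathbf 1$ to the signal and subtracts $c$ from each noise entry. Once Proposition 1 has identified the short space, the next lemma follows by the method of Kotlarski [23]. Characteristic functions with zeros were treated, for replicated measurements, in [24].

*Lemma 3:* Suppose that $\pi\star\nu=\pi'\star\nu'$, that $V(\pi)$ and $V(\pi')$ are proper subspaces, and that $\nu$ satisfies Assumption 3. Then $(\pi',\nu')$ is a shift of $(\pi,\nu)$.

*Proof:* Either both subspaces are $\{0\}$, or Proposition 1 applies with $\epsilon=0$ and with the model of larger dimension in the first place. Thus $V(\pi)=V(\pi')$. Choose a vector $a$ orthogonal to this space with $a_j=1$ for some $j$.

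Write $\Phi=\phi_{\pi\star\nu}$, $\phi=\phi_\nu$, and $\psi=\phi_{\nu'}$. Since $a^tx$ is constant under both signal laws,

$$\Phi(\tau e_j+sa)\,\phi(\tau)\phi(s)=\Phi(\tau e_j)\Phi(sa)\,\phi(\tau+s),$$

and the same holds with $\psi$ in place of $\phi$. Now $\Phi(\tau e_j)\ne0$ for $|\tau|\le\tau_0$, with some $\tau_0>0$. By Assumption 3, $\Phi(sa)\ne0$ for a dense set of $s$. By continuity,

$$\phi(\tau+s)\psi(\tau)\psi(s)=\psi(\tau+s)\phi(\tau)\phi(s),\qquad|\tau|\le\tau_0,\ s\in\mathbb R .$$

Near zero, $\psi/\phi$ is therefore continuous and multiplicative. It is also Hermitian, so it equals $e^{ics}$ with $c$ real. After a shift, and with a smaller $\tau_0$, we have $\psi=\phi\neq0$ on $[-\tau_0,\tau_0]$. The identity becomes $\phi(\tau+s)\psi(s)=\psi(\tau+s)\phi(s)$.

Whenever $\psi(s)=\phi(s)\ne0$, the two functions thus agree on $[s-\tau_0,s+\tau_0]$. The points where $\phi\ne0$ are dense, so the agreement spreads to the whole line. Then $\phi_{\pi'}=\phi_\pi$ on a dense set, and hence everywhere. ∎

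Take $\delta=p^{-2}$ in (3). Call a model *feasible* if it satisfies (4) and $\dim V(\pi')<q$. By the Borel–Cantelli lemma, almost surely $(\pi_E,\nu)$ is feasible for all large $p$. We work on this event.

*Lemma 4:* Let $(\pi_p',\nu_p')$ be feasible models along any sequence of $p\to\infty$. There is a subsequence along which suitable shifts of them converge weakly to $(\pi,\nu)$.

*Proof:* Put $\mu_p'=\pi_p'\star\nu_p'$. We have $d(\mu_p',\pi_E\star\nu)\le2\epsilon\to0$ and $\pi_E\to\pi$. So, for each $w$,

$$\int_0^1|\phi_{\mu_p'}(sw)-\phi_{\pi\star\nu}(sw)|\,ds\to0 .$$

The truncation inequality

$$\mu_p'(|y_j|>2/\tau)\le2\int_0^1\big(1-\operatorname{Re}\phi_{\mu'_p}(s\tau e_j)\big)\,ds$$

shows that the $\mu_p'$ are tight. The preceding limit identifies every limit point, so $\mu_p'\to\pi\star\nu$ weakly.

Shift each model so that $\nu_p'$ has median zero. Let $m'=x'+n'$ be a row drawn from it, and let tildes denote an independent copy. The symmetrization inequalities give

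$$\mathbb P(|n_1'|>y)\le2\,\mathbb P(|n_1'-\tilde n_1'|>y)\le4\,\mathbb P(|m_1'-\tilde m_1'|>y).$$

Hence the noise laws are tight, and so are the laws of $x'=m'-n'$. A limit point $(\pi',\nu')$ satisfies $\pi'\star\nu'=\pi\star\nu$. Unit vectors $a_p\perp V(\pi_p')$ have a limit point $a$, for which $|\phi_{\pi'}(sa)|=1$ for all $s$. So $V(\pi')$ is proper, and Lemma 3 applies. ∎

### C. A Nonlinear Minimum Variance Estimate

The minimum variance estimate in [1] projects $E$ on the columns of $M$. We project on a growing set of nonlinear functions of the rows instead. The required inner products with $E$ are read off from the feasible models.

Let $\psi_1,\psi_2,\dots$ enumerate the functions $\cos w^tm$ and $\sin w^tm$ with $w\in\mathbb Q^q$. Their span is dense in $L^2$ of every law on $\mathbb R^q$. For a model $(\pi',\nu')$ define

$$v(\pi')=\tfrac12\mathbb E\|x'-\tilde x'\|^2,\qquad T_i(\pi',\nu')=\mathbb E[\psi_i(x'+n')(x'-\mathbb Ex')],$$

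the latter when $v(\pi')<\infty$. Both are invariant under shifts. The estimate is built in three steps.

1) Let $\hat v$ be the infimum of $v(\pi')$ over the feasible models. Let $\mathcal F$ be the set of feasible models with $v(\pi')<\hat v+1$.

2) Let $L$ be the largest integer in $[1,\log p]$ such that the set $T_i(\mathcal F)$ has diameter at most $L^{-2}$ for every $i\le L$.

3) Choose a model in $\mathcal F$, and let $\hat T\in\mathbb R^{L\times q}$ have its vectors $T_i^t$ as rows. With $\Psi=(\psi_i(m_k))_{k,i}\in\mathbb R^{p\times L}$, put

$$\hat E=\mathbf 1\hat x^t+\Psi\,(\Psi^t\Psi/p+I_L/L)^{-1}\hat T .$$

If $\mathcal F$ is empty or no such $L$ exists, put $\hat E=0$.

*Proof of part 1 of Theorem 3:* The functional $v$ is weakly lower semicontinuous, so Lemma 4 gives $\liminf\hat v\ge v(\pi)$. Also, $\hat v\le v(\pi_E)\to v(\pi)$. Hence $(\pi_E,\nu)\in\mathcal F$ for large $p$, and the variances in $\mathcal F$ stay bounded.

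A tight sequence with bounded variances has bounded second moments and is uniformly integrable. By Lemma 4, it follows that $T_i\to T_i(\pi,\nu)$ uniformly on $\mathcal F$, for each $i$. Therefore $L\to\infty$.

The vector $p^{-1}\sum_k\psi_i(m_k)(x_k-\bar x)$ has expectation $T_i(\pi_E,\nu)$. Since $\sum_k\|x_k-\bar x\|^2=O(p)$, Hoeffding's inequality bounds the probability of a deviation above $p^{-1/4}$ by $2qe^{-c\sqrt p}$, with $c>0$ independent of $i$ and $p$. A union bound over $i\le\log p$ shows that, almost surely for large $p$,

$$\|\hat T-\Psi^tE_c/p\|_F\le\sqrt L\,(L^{-2}+p^{-1/4}).$$

Put $S=\Psi^t\Psi/p+I_L/L$ and $X_*=S^{-1}\Psi^tE_c/p$. Since $\|\Psi S^{-1}\|\le\sqrt{pL}/2$,

$$\frac{\|\hat E-\mathbf 1\bar x^t-\Psi X_*\|_F}{\sqrt p}\le\|\hat x-\bar x\|+\frac L2(L^{-2}+p^{-1/4})\to0 . \tag{15}$$

Consider the matrix criterion

$$J(X)=(E_c-\Psi X)^t(E_c-\Psi X)/p+X^tX/L .$$

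It satisfies $J(X)-J(X_*)=(X-X_*)^tS(X-X_*)\succeq0$. Take a fixed $X$ with finitely many nonzero rows $X_i^t$, and put $g_X=\sum_iX_i\psi_i$. By Hoeffding's inequality and Assumption 2, each entry of $\Psi^t\Psi/p$ and of $\Psi^tE_c/p$ converges almost surely to its value under $(\pi,\nu)$. Thus, for all such $X$ simultaneously,

$$J(X)\to\mathbb E\big[(x-\mathbb Ex-g_X(m))(x-\mathbb Ex-g_X(m))^t\big].$$

As $g_X$ approaches $g-\mathbb Ex$ in $L^2$, this limit approaches $\Sigma-\Gamma$. Together with (15), this proves (14).

Next we check that $\Gamma$ is positive definite on $W$. If $u\in W$ and $u^tg(m)=0$ almost surely, then

$$\mathbb E[u^tx\,e^{iw^tx}]\prod_j\phi_\nu(w_j)=0\qquad\text{for all }w .$$

The first factor must vanish near $w=0$. Differentiating it there gives $u^t\Sigma u=0$, so $u=0$. Hence $\gamma_r>0$.

By (14), $\|\hat Ea\|=o(\sqrt p)$ uniformly over unit vectors $a\perp W$. For unit vectors $u\in W$,

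$$\|\hat Eu\|/\sqrt p\ge\sqrt{u^t\Sigma u}-\sqrt{u^t(\Sigma-\Gamma)u}-o(1),$$

which stays away from zero. The $r$th singular value of $\hat E$ is therefore of order $\sqrt p$, the next one is $o(\sqrt p)$, and the dominant right singular space converges to $W$.

It follows that (14) also holds for the rank $r$ truncation $\hat E_r$ of $\hat E$. If $U$ contains its left singular vectors, then

$$E^t(I-UU^t)E\preceq(E-\hat E_r)^t(E-\hat E_r).$$

Thus $E^tUU^tE/p\succeq\Gamma-o(1)I_q$, and (13) gives the claim. ∎

### D. No Estimate Can Guarantee Smaller Angles

*Proof of part 2 of Theorem 3:* Draw the $x_k$ independently from $\pi$. Assumption 2 holds almost surely, by the strong law. Let $U=U(M)$ be an orthonormal basis of the estimate. Write $E=G+Z$, where $G$ has rows $g(m_k)^t$. Given $M$, the rows of $Z$ are independent and have zero mean.

For an integer $\ell\ge1$, split $Z=Z_1+Z_2$, where the $k$th row of $Z_1$ is $x_k1\{\|x_k\|\le\ell\}$ minus its conditional mean given $m_k$. By Hoeffding's inequality, applied conditionally on $M$, each entry of $U^tZ_1$ exceeds $p^{1/4}$ in modulus with probability at most $2\exp(-\sqrt p/(2\ell^2))$. These probabilities are summable. By the strong law,

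$$\lim_p\|Z_2\|_F^2/p\le\mathbb E[\|x\|^21\{\|x\|>\ell\}].$$

Letting $\ell\to\infty$ shows that $U^tZ=o(\sqrt p)$ almost surely. Since $G^tG/p\to\Gamma$,

$$E^tUU^tE/p=G^tUU^tG/p+o(1)\preceq\Gamma+o(1)I_q .$$

Now use (13) and Fubini's theorem. ∎

### E. Comparison With the SVD

The argument for the equality case below belongs to the classical characterizations of the normal law by linear regression [25], [26].

*Corollary 2:* Let Assumptions 1–4 hold.

1) If $\nu$ has variance $\sigma_N^2\in(0,\infty)$, then $\gamma_i\ge\lambda_i/(\lambda_i+\sigma_N^2)$ for all $i$. If moreover $\Sigma$ is not diagonal, equality holds for all $i$ exactly when $\nu$ is Gaussian and $\pi$ is centered Gaussian.

2) If $\nu$ has an everywhere positive density and $\pi$ is not a point mass, then $\gamma_r<1$. No estimate of the long space is then consistent for all signals with limit law $\pi$.

3) If the noise takes only the values $\pm1$, and $W$ contains no nonzero vector with entries in $\{0,\pm1\}$, then all $\gamma_i=1$. The long space of $\hat E$ is then consistent.

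*Proof:* For part 1 we may center the noise, which does not change $\Gamma$. The best linear predictor of $x$ is $Bm$, with $B=\Sigma(\Sigma+\sigma_N^2I)^{-1}$, and

$$\Gamma=\Sigma^2(\Sigma+\sigma_N^2I)^{-1}+\mathbb E[(g(m)-Bm)(g(m)-Bm)^t].$$

This gives the inequalities. Equality for all $i$ means that $g(m)=Bm$, which holds in the Gaussian case.

Conversely, $g(m)=Bm$ implies $\mathbb E[(\sigma_N^2x-\Sigma n)e^{iw^tm}]=0$. With $\Lambda=\log\phi_\nu$, this reads, near $w=0$,

$$\sigma_N^2\nabla\log\phi_\pi(w)=\Sigma\,(\Lambda'(w_1),\dots,\Lambda'(w_q))^t .$$

Symmetry of the Hessian gives $\Sigma_{jk}(\Lambda''(w_j)-\Lambda''(w_k))=0$. One nonzero off-diagonal entry makes $\Lambda''$ constant near zero. Both $\Lambda$ and $\log\phi_\pi$ are then quadratic forms near zero, so both laws are centered Gaussian.

In part 2, the law of $(x,m)$ is equivalent to the product of $\pi$ and Lebesgue measure. So $x$ is not almost surely a function of $m$, and $\Gamma\ne\Sigma$.

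In part 3, the translates $W+n$, $n\in\{\pm1\}^q$, are disjoint. So $m$ determines $x$, and $\Gamma=\Sigma$. ∎

## VI. Applications

### A. Total Linear Least Squares

Suppose that the exact rows satisfy a single linear relation $a^tx_k=c$, so that $r=q-1$, and that all variables are observed with i.i.d. errors. The normal to $\hat V$ estimates the direction of $a$. For fixed $q$ and $\nu$ and designs of bounded kurtosis, Corollary 1 with $\delta\to0$ slowly gives consistency as soon as $\sigma_r^2/\sqrt p\to\infty$. This is the growth condition that the theory of total least squares uses under fourth moments [3], [4]. Here it suffices for every error law.

### B. Gross Errors

Suppose that each entry of $E$ is corrupted independently, with probability at most $1/4$, by an additive error drawn from an arbitrary common law. Then $|\phi_\nu|\ge1/2$ everywhere, and we may let $h\to0$ in (5). If $\omega_A(E)>\kappa\epsilon$ for some $A>0$, then $\hat V=V(E)$ *exactly*, with probability at least $1-\delta$. No incoherence condition on the short space is needed.

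### C. Hankel Matrices

Let $M$ be the Hankel matrix, with window length $q$, of a scalar signal in i.i.d. noise. Each noise row still has law $\nu^{\otimes q}$, and rows whose indices agree modulo $q$ are independent. If $q$ divides $p$, apply Lemma 1 to each of the $q$ classes of rows with $\delta/q$ in place of $\delta$, and use the convexity of $d$. Proposition 1 is deterministic, so Theorem 1 remains valid with

$$\epsilon=\frac{C_0\,q+\sqrt{2q\log(q/\delta)}}{\sqrt p}.$$

This gives the signal subspace needed by shift invariance methods such as ESPRIT, under arbitrary i.i.d. impulsive noise.

## VII. Conclusions

Recovering the short space of a centered signal does not require a noise covariance. It is enough that the noise is i.i.d., because transposition then separates it from the signal. For a fixed number of channels, the clipped power determines both the threshold for recovery and the optimal rate. Under Assumptions 2–4, the best long space angles are given by the conditional mean of the signal, and they can be attained from the data alone. For correlated channels and noise of finite variance, they coincide with the SVD angles (2) only when signal and noise are both Gaussian.

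Three questions remain open: an efficient algorithm for (4), the optimal dependence on $q$ at fixed rank, and a convergence rate in Theorem 3.
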